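# Measure Your Window Before You Forecast: Doubly Uniform Regret for Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regret bounds for online linear forecasting depend on the norm of the competing coefficients and on the scale of the regressors, and therefore on preprocessing. Bounds free of both are called *doubly uniform*. Sublinear bounds of this kind were recently shown to be impossible with two or more arbitrary regressors. We determine when they exist for time series, where the regressors are past values. For one channel, we give an efficient, affine-equivariant forecaster whose regret against all autoregressions of order $p$ is at most $r^2[(p+1)\ln T+10p+8]$, where $r$ is half the range of the series. It needs to know neither $r$ nor $T$, and the leading constant is optimal. One additional arbitrary regressor keeps the regret at $O(p\ln T)$ for series in $[-1,1]$, but two lagged values from other channels make the minimax regret exactly $T$. Hence order-$p$ models on $k$ channels admit sublinear doubly uniform regret if and only if $(k-1)p\le1$.

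## 1 Introduction

Linear autoregressions are the basic models of time series forecasting, and they remain strong baselines for Transformers (Zeng et al., 2023). They can also be learned online without stochastic assumptions. On any series in $[-1,1]$, the Vovk–Azoury–Warmuth (VAW) forecaster exceeds the square loss of any order-$p$ model $w$ by at most

$$\lambda\|w\|^2+(p+1)\ln(1+T/\lambda),\tag{1}$$

where $\lambda$ is its ridge parameter. Rescaling the regressors changes this guarantee, although it leaves the class of competing predictions unchanged. The guarantee is also infinite over the whole class.

Gaillard et al. (2019) asked whether regret can be bounded uniformly over both the coefficients and the regressors. Chen et al. (2026) answered for arbitrary regressors: $O(\log T)$ is possible in dimension one, and nothing sublinear is possible in higher dimension. This leaves time series undecided. Their positive result covers one regressor, while their negative result lets an adversary choose the regressors freely. In an autoregression, each label becomes a regressor in the next round.

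We settle the time series case. Ennadir et al. (2026) write a model as a normalization followed by a predictor, and show that per-channel scales $v_i$ enter its sensitivity bound through the factors $1/v_i$. Our forecaster also has a normalization step, for which one choice is the Min-Max scaling they study. In our setting, let $v_i$ be the variation in lag $i$ that more recent lags do not explain. A tiny $v_i$ is exactly what permits huge coefficients. However, it also means that a shorter window already predicts the series well, so the forecaster can ignore that lag until it matters. Our contributions are:

- A forecaster with doubly uniform regret $(p+1)\ln T+O(p)$ for every order $p$. The leading constant is optimal.
- A complete classification of the multichannel autoregressions that admit sublinear doubly uniform regret.
- Confidence sets for autoregressive least squares that need no regularization, norm bound, stability or excitation.

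## 2 Related Work

Bound (1) is due to Vovk (2001) and Azoury and Warmuth (2001). Singer and Feder (1999) and Singer et al. (2002) developed universal linear prediction of individual sequences. They identified the rate $p\ln T$, with a penalty on the coefficients in the upper bound. Anava et al. (2013) treat ARMA models with bounded coefficients.

Uniformity over coefficients is possible when all regressors are known in advance (Bartlett et al., 2015; Gaillard et al., 2019). For a series, this would reveal the labels. For sequentially revealed regressors, the bound of Gaillard et al. depends on the smallest positive eigenvalues of the Gram matrices. Scale-free methods such as those of Mayo et al. (2022) retain a dependence on the comparator. The closest work is Chen et al. (2026). Our Theorem 3 extends their one-dimensional result by $p$ lags, and strengthens their impossibility result to lags of a single bounded channel.

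Several ingredients are borrowed. The shrinkage step is that of VAW. Centering it at a hint appears in Jacobsen and Cutkosky (2024) and Pai and Zheng (2026), and adaptive clipping in Gerchinovitz (2013). The relation between windows of adjacent lengths underlies lattice filters (Lee et al., 1981), and lengthening a recurrence only when it fails recalls Massey (1969). Normalizing before a forecast and undoing it afterwards follows Kim et al. (2022). To our knowledge, the window selection rule and its regret analysis are new.

## 3 Preliminaries

**Time Series Forecasting.** Fix $p\ge1$. The forecaster is given a history $y_{1-p},\dots,y_0$. In round $t\ge1$ it outputs $\hat y_t$ and then observes $y_t$. The values are arbitrary reals. Let $r$ be half the range of $y_{1-p},\dots,y_T$, and let $\ln^+x=\max\{\ln x,0\}$. For $0\le j\le p$, define

$$x_t^j=(1,y_{t-1},\dots,y_{t-j}),\qquad D_j(t)=\det\sum_{s=1}^t x_s^j(x_s^j)^\top,\qquad F_j(t)=\min_{w\in\mathbb R^{j+1}}\sum_{s=1}^t(y_s-w\cdot x_s^j)^2 .$$

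Both $D_j$ and $F_j$ are nondecreasing in $t$, and $D_0(t)=t$.

**Least-Squares Models.** We use three standard facts. They hold for any rows $x_s$ and labels $y_s$, with Gram determinant $D(t)$ and minimal loss $F(t)$.

- **(L1)** The Gram determinant of the extended rows $(x_s,y_s)$, $s\le t$, equals $D(t)F(t)$.
- **(L2)** Suppose $D(t-1)>0$. Let $m_t$ be the least-squares prediction at $x_t$ from the earlier rows, and let $\gamma_t=D(t-1)/D(t)\in(0,1]$. Then $F(t)-F(t-1)=\gamma_t(y_t-m_t)^2$.
- **(L3)** In that case, for every $c$,
$$\big(y_t-c-\gamma_t(m_t-c)\big)^2\le F(t)-F(t-1)+(1-\gamma_t)(y_t-c)^2 .$$

The first is the base-times-height formula for volumes, and the second is the recursive least-squares update. The third follows from the second by convexity, since the error equals $\gamma_t(y_t-m_t)+(1-\gamma_t)(y_t-c)$. Both $m_t$ and $\gamma_t$ are known before $y_t$.

**Time Series Normalization.** A *normalizer* supplies a center $c_t$ and a radius $B_t$ before each round, with

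$$0\le B_1\le B_2\le\cdots,\qquad |y_t-c_t|\le 2B_{t+1}-B_t .\tag{2}$$

The following choices satisfy (2).

- *Known range:* $c_t=0$ and $B_t=1$, for series in $[-1,1]$.
- *Min-Max:* $[c_t-B_t,c_t+B_t]$ is the smallest interval containing the values seen so far.
- *Last value:* $c_t=y_{t-1}$, and $B_t$ is the largest absolute increment seen so far, or zero if there is none.

## 4 Uniform Regret of a Time Series Forecaster

We first define the quantity of interest. We then treat a single channel, and finally models that mix channels.

### 4.1 Uniform Regret of Linear Forecasting

**Definition 1.** The *uniform regret* of a forecaster on a series is

$$\mathrm{Reg}_T=\sum_{t=1}^T(y_t-\hat y_t)^2-F_p(T).$$

When further regressors are available, $F_p(T)$ is replaced by the minimal loss over all affine functions of the lags and those regressors.

**Problem Setup.** Consider a series with $k$ channels, all of whose values, including the history, lie in $[-1,1]$. The target $y_t$ is the first channel. The regressors are the last $p$ values of every channel. Let $\mathcal R_T(k,p)$ be the infimum over forecasters of the worst-case uniform regret. Any causal preprocessing counts as part of the forecaster. Predicting zero shows that $\mathcal R_T(k,p)\le T$.

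### 4.2 On the Effect of the Window

For $\theta>0$, define the *normalized volume* of window $j$ by

$$V_j(t,\theta)=D_j(t)\,(e^4/\theta)^j .$$

Apart from the factor $e^{4j}$, this is the Gram determinant after the series is centered and divided by $\sqrt\theta$. By (L1), $D_j(t)=t\prod_{i\le j}(tv_i^2)$, where $v_i^2$ is the empirical residual variance of lag $i$ given the more recent lags. Thus $V_j$ measures how well the normalized window separates the past inputs.

If $t=1$ or $B_t=0$, the forecaster outputs $c_t$. Otherwise it takes three steps.

1. Let $J_t$ be the smallest maximizer of $V_j(t-1,B_t^2)$ over $0\le j\le p$.
2. Compute $m_t$ and $\gamma_t$ by unregularized least squares on window $J_t$.
3. Output $c_t+\gamma_t(m_t-c_t)$, clipped to $[c_t-B_t,c_t+B_t]$.

Step 2 is well defined because $V_{J_t}\ge V_0\ge1$. Updating a triangular factor of the rows $(x_s^p,y_s)$ by Givens rotations implements a round in $O(p^2)$ real arithmetic operations.

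**Theorem 1.** *For every real series, every normalizer and every $T\ge1$, with $B=B_{T+1}$,*

$$\mathrm{Reg}_T\le B^2\Big[(p+1)\ln T+2p\ln^+\frac rB+10p+8\Big].$$

*The right side is read as zero if $B=0$. In particular:*

- *With **Min-Max normalization**, the forecaster commutes with every invertible affine map of the series, and*
$$\mathrm{Reg}_T\le r^2[(p+1)\ln T+10p+8].$$
- *With **last-value normalization** and $p\le T$, $B$ is the largest absolute increment, and*
$$\mathrm{Reg}_T\le B^2[(3p+1)\ln T+10p+8].$$

No coefficient norm or condition number appears. The second bound also covers trending series, whose range is much larger than their increments.

The next result shows that the leading term cannot be improved. For fixed $p$ and no intercept it is essentially due to Singer et al. (2002). We include a proof with explicit dependence on $p$.

**Theorem 2.** *For $T\ge3$,*

$$\mathcal R_T(1,p)\ge(p+1)\big[\ln T-4\ln(p+1)-\ln\ln T-7\big].$$

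*Together with Theorem 1, this gives, as $T\to\infty$:*

- $\mathcal R_T(1,p)=(1+o(1))(p+1)\ln T$ *whenever $\ln p=o(\ln T)$.*
- $\mathcal R_T(1,p)=\Theta(p\ln T)$ *uniformly over $p\le T^{1/5}$.*

### 4.3 On the Effect of Mixing Channels

We call a regressor *foreign* if it is neither the constant nor a lag of the target.

**Theorem 3.** *Let $T\ge2$ and let the target lie in $[-1,1]$.*

- *With **one foreign regressor** $z_t\in\mathbb R$, arbitrary and revealed before round $t$, some forecaster has $\mathrm{Reg}_T\le Cp\ln T$ on every series. Here $C$ is an absolute constant.*
- *With **two or more foreign lags**, that is, when $(k-1)p\ge2$, we have $\mathcal R_T(k,p)=T$.*

*Consequently, for fixed $k$ and $p$, $\mathcal R_T(k,p)=o(T)$ if and only if $k=1$ or $(k,p)=(2,1)$.*

The first part also covers affine models wrapped in instance standardization. With window mean $\mu_t$ and standard deviation $s_t$, such a model predicts $\mu_t+\sum_iw_i(y_{t-i}-\mu_t)+bs_t$ (Toner and Darlow, 2024). This is linear in the lags and the single foreign regressor $s_t$.

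**Main Takeaways.** The lags of the target never call for a bound on scales or coefficients, however many there are. Channel-independent linear forecasting, in the sense of Nie et al. (2023), therefore has an unconditional guarantee. Once two values from other channels enter the model, no preprocessing improves on the zero forecast in the worst case. Some assumption on the data or the coefficients is then necessary.

Theorems 1–3 are proved in Appendices A–C. Appendix D gives two further consequences.

## 5 Analytical Validation

We report no experiments. Instead we examine the two natural alternatives to selecting the window.

### 5.1 Removing the Ridge Penalty

Gaillard et al. (2019) study VAW with $\lambda=0$, which predicts $\gamma_tm_t$ using the full window. Take $p=2$ and

$$y_t=\tfrac12(-1)^t+\tfrac12\,2^{t-T}\qquad(-1\le t\le T).$$

Since $y_t=y_{t-1}+2y_{t-2}$, we have $F_2(T)=0$. The rows are an invertible linear image of $(1,(-1)^t,2^t)$. So for $t\ge4$ we have $m_t=y_t$, and the leverage of row $t$ satisfies

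$$1-\gamma_t=\max_{u\neq0}\frac{(u\cdot x_t^2)^2}{\sum_{s\le t}(u\cdot x_s^2)^2}\ge\frac{4^t}{\sum_{s\le t}4^s}\ge\frac34 .$$

Because $|y_t|\ge1/4$ for $t<T$, the regret is at least $9(T-4)/256$. Theorem 1 gives at most $3\ln T+28$ on the same series.

### 5.2 Tuning the Ridge Penalty

Ordinary models can have exponentially large coefficients. Polynomial extrapolation, which sets the $p$-th difference to zero, has $\|w\|^2=\binom{2p}{p}-1$. For this comparator, (1) is of order $p^2+p\ln T$ even with the best $\lambda$, so it is trivial once $p$ is of order $\sqrt T$. Theorem 1 is linear in $p$ against all comparators at once.

## 6 Conclusion

We have determined which linear time series models can be learned online with no bound on scales or coefficients. For one channel, choosing the window of largest normalized volume attains the optimal leading term. One foreign regressor can be added, and two cannot.

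**Limitations and Future Work.** The results concern one-step forecasts under square loss, and the running time assumes exact arithmetic. Theorem 2 does not establish optimality for $p\ge T^{1/4}$. The impossibility result uses a channel with a very large dynamic range, so it does not exclude guarantees that depend on numerical precision. Multi-step horizons are a natural next case.

# Appendix

## A Proof of Theorem 1

Write $\ell_t=(y_t-\hat y_t)^2$, $\theta_t=B_t^2$ and $\Delta_t=\theta_{t+1}-\theta_t$. If $B=0$, every loss is zero, so assume $B>0$. Call round $t$ *active* if $t\ge2$ and $B_t>0$. Active rounds form a final segment of $\{1,\dots,T\}$. We prove the stronger bound

$$\sum_{t=1}^T\ell_t\le\sum_{t\text{ active},\,J_t=p}\big(F_p(t)-F_p(t-1)\big)+B^2\Big[(p+1)\ln T+2p\ln^+\frac rB+10p+8\Big].\tag{3}$$

The first sum on the right is at most $F_p(T)$, so (3) implies the main claim.

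**Step 1: prediction error becomes volume.** For $j<p$ and $t\ge2$,

$$D_{j+1}(t)\ge D_j(t-1)\,F_j(t-1).\tag{4}$$

Indeed, $x_{s+1}^{j+1}$ is a fixed permutation of the coordinates of $(x_s^j,y_s)$. By (L1), the rows $x_2^{j+1},\dots,x_t^{j+1}$ have Gram determinant $D_j(t-1)F_j(t-1)$. Adding the row $x_1^{j+1}$ cannot decrease it. This is the only step that uses the autoregressive structure.

**Step 2: two bounds on the loss.** By (2) and clipping, $|y_t-\hat y_t|\le2B_{t+1}$ in every round. Hence

$$\ell_t\le4\theta_{t+1}=4\theta_t+4\Delta_t .\tag{5}$$

In an active round, put $J=J_t$. Let $\bar y_t$ be $y_t$ clipped to $[c_t-B_t,c_t+B_t]$, and let $o=|y_t-\bar y_t|$. By (2), $o\le2(B_{t+1}-B_t)$. Since $|\bar y_t-\hat y_t|\le2B_t$,

$$\ell_t\le(\bar y_t-\hat y_t)^2+4B_to+o^2 .$$

Clipping is 1-Lipschitz and $|y_t-c_t|\le B_t+o$, so (L3) gives

$$(\bar y_t-\hat y_t)^2\le F_J(t)-F_J(t-1)+(1-\gamma_t)\theta_t+2B_to+o^2 .$$

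The bound on $o$ implies $6B_to+2o^2\le8\Delta_t$. Therefore

$$\ell_t\le F_J(t)-F_J(t-1)+(1-\gamma_t)\theta_t+8\Delta_t .\tag{6}$$

**Step 3: the potential.** For $t\ge1$, let

$$\Psi_t(\theta)=\ln\max_{0\le j\le p}V_j(t,\theta)\ge0 .$$

In an active round, let $g_t=\Psi_t(\theta_t)-\Psi_{t-1}(\theta_t)$. The maximum defining $\Psi_{t-1}(\theta_t)$ is attained at $J$. Bounding the maximum at time $t$ from below by its term $J$ gives

$$g_t\ge\ln(1/\gamma_t)\ge1-\gamma_t\ge0.\tag{7}$$

If $J<p$, using its term $J+1$ together with (4) gives

$$e^{g_t}\ge e^4F_J(t-1)/\theta_t .\tag{8}$$

**Step 4: three kinds of active round.**

(a) Suppose $J_t=p$. By (6) and (7),
$$\ell_t\le F_p(t)-F_p(t-1)+\theta_tg_t+8\Delta_t.$$

(b) Suppose $J_t<p$ and $F_{J_t}(t-1)>\theta_t$. Then $g_t>4$ by (8), so (5) gives
$$\ell_t\le\theta_tg_t+8\Delta_t.$$

(c) Suppose $J_t=j<p$ and $F_j(t-1)\le\theta_t$. For each $j$ that occurs, let $t^*$ be the last such round. Its loss is at most $4B^2$ by (5). In the earlier such rounds, use (6) and (7). Their increments of $F_j$ sum to at most $F_j(t^*-1)\le B^2$. So, beyond the terms $\theta_tg_t+8\Delta_t$, these rounds cost at most $5B^2$ for each $j<p$.

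In an inactive round we use (5), where $\theta_t=0$ unless $t=1$. Since $4\theta_1+8\sum_t\Delta_t\le8B^2$, summing over all rounds gives

$$\sum_{t=1}^T\ell_t\le\sum_{t\text{ active},\,J_t=p}\big(F_p(t)-F_p(t-1)\big)+\sum_{t\text{ active}}\theta_tg_t+(5p+8)B^2 .\tag{9}$$

**Step 5: telescoping under a changing scale.** For $\theta'\ge\theta$ we have $\Psi_t(\theta')\ge0$ and $\Psi_t(\theta')\ge\Psi_t(\theta)-p\ln(\theta'/\theta)$. Hence

$$\theta'\Psi_t(\theta')\ge\theta\Psi_t(\theta')\ge\theta\Psi_t(\theta)-p(\theta'-\theta).$$

So $W_t(\theta)=\theta\Psi_t(\theta)+p\theta$ is nonnegative and nondecreasing in $\theta$.

Now $\theta_tg_t=W_t(\theta_t)-W_{t-1}(\theta_t)$. This is at most $W_t(\theta_t)$ in the first active round, and at most $W_t(\theta_t)-W_{t-1}(\theta_{t-1})$ afterwards. Thus

$$\sum_{t\text{ active}}\theta_tg_t\le W_T(B^2).$$

Because the rows contain a constant, subtracting the midpoint of the range from the series does not change $D_j$. Hadamard's inequality then gives $D_j(T)\le T(Tr^2)^j$. Hence

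$$W_T(B^2)\le B^2\Big[\ln T+p\Big(\ln T+4+2\ln^+\frac rB\Big)+p\Big].$$

Substituting this in (9) proves (3).

**The two normalizers.** For Min-Max normalization, $B=r$. Under $y\mapsto ay+b$ with $a\ne0$, the determinant $D_j$ is multiplied by $a^{2j}$ and $\theta_t$ by $a^2$. So $J_t$ and $\gamma_t$ are unchanged, while $c_t$, $m_t$ and the clipping interval transform with the series. For last-value normalization, $r\le(T+p)B/2\le TB$. ∎

## B Proof of Theorem 2

Let $q=p+1$, $\eta=1/(4q\sqrt{\ln T})$ and $a=\eta/q$. Draw $w$ uniformly from $[-a,a]^q$, and let the history consist of independent fair signs. For $t\ge1$, draw $y_t\in\{-1,1\}$ with conditional mean $\mu_t=w\cdot x_t^p$. Then $|\mu_t|\le\eta\le1/(4q)$.

**Regret dominates information.** Let $\bar\mu_t$ be the conditional mean of $\mu_t$ given the observed past. Comparing any forecaster with $w$ gives

$$\mathbb E\,\mathrm{Reg}_T\ge\sum_t\mathbb E(\hat y_t-\mu_t)^2\ge\sum_t\mathbb E(\bar\mu_t-\mu_t)^2 .$$

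The negative entropy of a sign with mean $\mu$ has second derivative $1/(1-\mu^2)$. So the Kullback–Leibler divergence between signs with means $\mu,\nu\in[-\eta,\eta]$ is at most $(\mu-\nu)^2/(2(1-\eta^2))$. By the chain rule,

$$\mathbb E\,\mathrm{Reg}_T\ge2(1-\eta^2)\,I,$$

where $I$ is the mutual information between $w$ and the series.

**The series determines $w$ accurately.** Let $G=\sum_{t\le T}x_t^p(x_t^p)^\top$. Its diagonal entries equal $T$. Each off-diagonal entry is a sum of $T$ signs whose successive conditional means are at most $\eta$ in magnitude. By Azuma's inequality, its magnitude exceeds $T/(2q)$ with probability at most $2e^{-T/(32q^2)}$. Gershgorin's theorem then gives $G\succeq(T/2)\,\mathrm{Id}$, except with probability at most

$$q^2e^{-T/(32q^2)}\le32q^4/T.$$

Let $\tilde w$ be the least-squares estimate when $G\succeq(T/2)\,\mathrm{Id}$, and zero otherwise. We have $\mathbb E\|\sum_t(y_t-\mu_t)x_t^p\|^2\le qT$ and $\|w\|^2\le1/(16q^3)$. Therefore

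$$\mathbb E\|\tilde w-w\|^2\le4q/T+2q/T=6q/T .$$

The Gaussian maximizes entropy for a given second moment, so

$$2I\ge2q\ln(2a)-q\ln\frac{12\pi e}{T}=q\ln\frac{T}{48\pi e\,q^4\ln T}.$$

The right side is at most $q\ln T$, so multiplying it by $1-\eta^2$ loses at most $\eta^2q\ln T\le1/16$. Since $\ln(48\pi e)+1/16<7$, the bound follows. ∎

## C Proof of Theorem 3

### C.1 One foreign regressor

Call the forecaster of Theorem 1 with $c_t=0$ and $B_t=1$ the *base forecaster*, and put $R=(p+1)\ln T+10p+8$. Define the nondecreasing sequence

$$\rho(t)=\min_u\sum_{s\le t}(z_s-u\cdot x_s^p)^2 .$$

For $\lambda\ge0$, let

$$\bar F_\lambda(t)=\min_{u,v}\Big\{\lambda v^2+\sum_{s\le t}(y_s-u\cdot x_s^p-vz_s)^2\Big\}.$$

This is least squares with one extra row $(0,\sqrt\lambda)$ of label zero. By (L1), its Gram determinant is $D_p(t)(\rho(t)+\lambda)$. The benchmark is $\bar F_0(T)$.

**Experts.** There is one expert for each pair of integers $(\tau,i)$ with $1\le\tau\le T$ and $|i|\le\lceil\log_2T\rceil$. It follows the base forecaster through round $\tau$. If $D_p(\tau)\rho(\tau)=0$, it continues to do so. Otherwise it sets $\lambda=2^i\rho(\tau)$, and thereafter predicts $\gamma_tm_t$ for the penalized regression, clipped to $[-1,1]$.

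The square loss on $[-1,1]$ is $1/8$-exp-concave. Exponential weighting therefore loses at most $8\ln N$ more than the best of $N$ experts (Cesa-Bianchi and Lugosi, 2006, Section 3.3). Here $\ln N=O(\ln T)$, so it suffices to find one expert with regret $O(p\ln T)$.

Call $t\in\{1,\dots,T\}$ *early* if $D_p(t)\le e^{-4p}$ or $\rho(t)\le\rho(T)/T^2$. By monotonicity, the early times are $1,\dots,n$ for some $0\le n\le T$.

If $D_p(n)\le e^{-4p}$, then $V_p(t-1,1)\le V_0(t-1,1)$ for $2\le t\le n$, so the base forecaster never selects window $p$ in these rounds. By (3), its loss in the first $n$ rounds is then at most $R$. In every case, that loss is at most $F_p(n)+R$.

**Case $n=T$.** Either $D_p(T)\le e^{-4p}$, or $\rho(T)=0$ and hence $F_p(T)=\bar F_0(T)$. In both cases, an expert with $\tau=T$ has regret at most $R$.

**Case $n<T$.** Take $\tau=n+1$. Then $D_p(\tau)>e^{-4p}$ and $\rho(T)/T^2<\rho(\tau)\le\rho(T)$. So some admissible $i$ gives

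$$\frac{\rho(T)}{2T}\le\lambda\le\frac{\rho(T)}T .$$

We bound the loss of this expert in three parts.

*Rounds $t\le n$.* Suppose $n\ge1$ and $D_p(n)>e^{-4p}$. Then $\rho(n)/\lambda\le2/T$. Let $L(u,v)$ be the unpenalized loss of $(u,v)$ in these rounds. Replacing $z$ by its best approximation from $x^p$ gives

$$\sqrt{F_p(n)}\le\sqrt{L(u,v)}+|v|\sqrt{\rho(n)}.$$

By Cauchy–Schwarz and $\bar F_\lambda(n)\le T$,

$$F_p(n)\le(1+\rho(n)/\lambda)\,\bar F_\lambda(n)\le\bar F_\lambda(n)+2 .$$

So the loss in these rounds is at most $\bar F_\lambda(n)+R+2$. This also holds if $n=0$ or $D_p(n)\le e^{-4p}$.

*Round $\tau$.* The loss is at most $4$.

*Rounds $t>\tau$.* By (L3) with $c=0$, and since $1-\gamma_t\le\ln(1/\gamma_t)$, the loss is at most

$$\bar F_\lambda(T)-\bar F_\lambda(\tau)+\ln\frac{D_p(T)(\rho(T)+\lambda)}{D_p(\tau)\,\lambda}\le\bar F_\lambda(T)-\bar F_\lambda(n)+\ln\big(T^{p+1}e^{4p}(2T+1)\big).$$

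Finally, let $(u,v)$ attain $\bar F_0(T)$. Its fitted vector is an orthogonal projection of $(y_1,\dots,y_T)$, so it has squared norm at most $T$. Its squared distance from the span of the constant and the lags is $v^2\rho(T)$. Hence $\lambda v^2\le1$, and $\bar F_\lambda(T)\le\bar F_0(T)+1$. Adding the three parts gives regret $O(p\ln T)$.

When $(k,p)=(2,1)$, the only foreign regressor is the last value of the second channel, so this bound applies.

### C.2 Two foreign lags

First let $k\ge2$ and $p\ge2$. Let $y_1,\dots,y_T$ be independent fair signs, with zero history. For a large number $K$, define a second channel by

$$a_t=1+\sum_{s=1}^ty_sK^{-s},\qquad z_{-1}=K^{-T-2},\qquad z_t=Ka_tz_{t-1}\quad(0\le t\le T).$$

Earlier values of $z$ and all other channels are zero. Since $z_t$ depends only on $y_1,\dots,y_t$, the sign $y_t$ is independent of everything seen before round $t$. So every forecaster has expected loss at least $T$.

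Let $K\to\infty$ with $T$ fixed. Then $a_t\to1$ uniformly over $t$ and the signs, so $z$ eventually lies in $[-1,1]$. Consider the following comparator, whose two coefficients do not depend on $t$:

$$\frac{Ka_T\,z_{t-2}-z_{t-1}}{z_{-1}}=\frac{Kz_{t-2}}{z_{-1}}(a_T-a_{t-1})=\Big(\prod_{s=0}^{t-2}a_s\Big)\sum_{s=t}^Ty_sK^{t-s}.$$

The right side tends to $y_t$ uniformly, so the comparator's total loss tends to zero. Hence $\mathcal R_T(k,p)\ge T$, which matches the zero forecast.

The remaining case is $k\ge3$ and $p=1$. Let the third channel at time $t$ equal $z_{t-1}$. The regressors again include $z_{t-1}$ and $z_{t-2}$, and the same argument applies. ∎

## D Additional Results

**Corollary 1 (unknown order).** *For series in $[-1,1]$ with zero history, a single forecaster satisfies, simultaneously for all $p,T\ge1$,*

$$\sum_{t\le T}(y_t-\hat y_t)^2\le F_p(T)+(p+1)\ln T+10p+8+8\ln\big(p(p+1)\big).$$

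*Proof.* Following Singer and Feder (1999), combine the base forecasters of all orders by exponential weighting, with prior $1/(p(p+1))$ on order $p$. This costs at most $8\ln(p(p+1))$ against order $p$. ∎

**Corollary 2 (confidence sets).** *Suppose $y_t=w^*\cdot x_t^p+\xi_t$, where the $\xi_t$ are martingale differences with $|\xi_t|\le\sigma$. With probability at least $1-\delta$, for all $T$, every least-squares estimate $\hat w_T$ satisfies*

$$\sum_{t\le T}\big((\hat w_T-w^*)\cdot x_t^p\big)^2\le\sigma^2\Big[(p+1)\ln T+2p\ln^+\frac r\sigma+10p+8+2\ln\frac1\delta\Big].$$

*Proof.* We use a regret-to-confidence argument in the manner of Abbasi-Yadkori et al. (2012) and Chen et al. (2026). By Pythagoras, the left side equals $\sum_{t\le T}\xi_t^2-F_p(T)$. For the analysis only, run the forecaster with $c_t=w^*\cdot x_t^p$ and $B_t=\sigma$, and put $b_t=\hat y_t-c_t$. Then

$$\sum_{t\le T}\xi_t^2-F_p(T)=\mathrm{Reg}_T+\sum_{t\le T}(2\xi_tb_t-b_t^2).$$

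Since $b_t$ is predictable, Hoeffding's lemma shows that the exponential of the last sum divided by $2\sigma^2$ is a supermartingale. By Ville's inequality, that sum stays below $2\sigma^2\ln(1/\delta)$ for all $T$ with probability at least $1-\delta$. Theorem 1 bounds $\mathrm{Reg}_T$. ∎
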